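# One Pass or |R|? A Trichotomy for Zero-shot Relation Prediction in Knowledge Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A fully inductive knowledge graph model can answer a query (head entity, ?, tail entity) by labeling each of the $|R|$ candidate relations in turn, as ULTRA does, or by scoring all of them in one forward pass, as TRIX does. In this work, we determine when the $|R|$ passes can be saved. We measure cost as passes × depth × width × precision, and allow arbitrary message functions, identifiers and randomness. For every linear combination of rule counts, including every TRIX entity predictor with polynomial updates, we prove a trichotomy. Up to a logarithmic factor, the cost is constant, polynomial in the number $\alpha$ of relations per entity, or at least linear in $|R|$ even for bounded $\alpha$. An explicit acyclicity test decides the case, and almost all polynomial TRIX entity predictors with three or more rounds fall in the last one. We also give tasks, one of them plain transitivity, on which the best Hits@$K$ at cost $B$ is $\Theta(\min\{1,(B+K)/|R|\})$.

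## 1 Introduction

Fully inductive models complete Knowledge Graphs (KGs) whose entities and relations were not seen in training [1, 2, 3]. Models such as ULTRA [2] label the query relation before passing messages. A relation query $(h,?,t)$ has no relation to label, so they run once per candidate. Zhang et al. [1] introduced TRIX, whose relation predictor labels $h$ and $t$ instead and needs a single pass. They also compare the expressive power of TRIX and ULTRA, with a proof that concerns entity prediction.

This leaves three questions open: (1) Is anything lost by using one pass? (2) If so, can a better architecture recover it? (3) How much accuracy does an intermediate number of passes buy? Tests of which triplets a model distinguishes cannot settle the last two, since a model that is $|R|$ times wider and has relation identifiers can run all the passes side by side.

**Our approach.** We fix a score $f(h,r,t)$ and ask how many bits each entity and relation must receive for all $|R|$ scores to be computed. We expand $f$ into counts of rules whose relations are variables. A rule is expensive when it must remember *which* relation it has seen. An entity that touches the relation has at most $2\alpha$ possibilities to keep apart, whereas an entity that does not can have $|R|$. We turn this observation into a complete classification.

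**Contributions.** (1) We classify all linear combinations of rule counts into three cost regimes (Theorem 1), and show that for typical weights the scores of the TRIX entity predictor need about $|R|$ passes (Corollary 1). (2) Under the Orthogonal Vectors conjecture, we show that for a fixed predictor no algorithm of any kind saves a factor $|R|^{\varepsilon}$ in time (Theorem 2). (3) We determine the trade-off between cost and Hits@$K$ on two explicit tasks (Theorem 3). On one of them ULTRA is always right, while the TRIX relation predictor is at chance at every width.

## 2 Related Work

**Fully Inductive Models over KGs.** Huang et al. [4] study which links are separated by encoders conditioned on the query relation. Flock [5] handles both prediction tasks with random walks and is universal on KGs of bounded size. Pradel [6] passes messages through one node per triplet. These works do not give lower bounds on the cost of scoring all relations together, which is our subject.

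**Resource Bounds for Message Passing.** Loukas [7] derives depth and width lower bounds from distributed computing, and Cui et al. [8] obtain such bounds for one Weisfeiler–Leman step. Like them, we use two-party communication, and our encoding of set disjointness in a cycle follows Drucker et al. [9]. Their bounds concern particular problems on graphs. We classify a whole family of scores, in a model where relations are themselves nodes that connect distant parts of the graph.

**Counting Conjunctive Queries.** Our algorithms adapt dynamic programming on acyclic queries [10], together with the idea of using cardinality constraints to make a query acyclic [11]. Langberg et al. [12] bound the distributed cost of such queries when whole tables are placed on a separate network. Isolating one term of a linear combination by graph products is due to Chen and Mengel [13] and Curticapean et al. [14], building on Lovász [15].

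## 3 Preliminaries

Let $G=(V,E,R)$ be a KG, with $E\subseteq V\times R\times V$. We call both entities and relations *nodes*, and consider queries with $h\ne t$. Following [1], $\mathbf E_h[u,\rho]$ and $\mathbf E_t[u,\rho]$ count the triplets of relation $\rho$ with head $u$ and with tail $u$, respectively. The largest number of nonzero entries in a row of either matrix is $\alpha(G)$. For $\mu,\nu\in\{h,t\}$, the relation adjacency matrix is $\mathbf A_R^{\mu\nu}[\rho,\sigma,u]=\mathbf E_\mu[u,\rho]\,\mathbf E_\nu[u,\sigma]$.

With messages oriented from head to tail and weighted by these entries, a round of TRIX is

$$\mathbf X^{(i)}(u)=\mathrm{UP}_V^{(i)}\Big(\mathbf X^{(i-1)}(u),\sum_{(v,\rho,u)\in E}\mathbf X^{(i-1)}(v)\odot\mathbf Z^{(i-1)}(\rho)\Big),\tag{1}$$

$$\mathbf Z^{(i)}(\rho)=\mathrm{UP}_R^{(i)}\Big(\mathbf Z^{(i-1)}(\rho),\Big(\sum_{u,\sigma}\mathbf A_R^{\mu\nu}[\rho,\sigma,u]\,\mathbf Z^{(i-1)}(\sigma)\odot\mathbf X^{(i)}(u)\Big)_{\mu,\nu}\Big).\tag{2}$$

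The *entity predictor* starts from the indicators of $h$ and $r$, and decodes the score of $(h,r,t)$ from $\mathbf X^{(L)}(t)$. The *relation predictor* labels $h$ and $t$, initializes all relations equally, applies the updates in the opposite order, and decodes from $\mathbf Z^{(L)}(r)$. ULTRA first computes relation embeddings from the indicator of $r$. It then places the embedding of $r$ at $h$ and iterates (1).

We use one published lower bound.

**Disjointness [16].** *Alice and Bob hold subsets of an $N$-element set, promised to have at most one common element. Any public-coin protocol that decides with probability at least $2/3$ whether the sets intersect exchanges $\Omega(N)$ bits.*

## 4 Framework

We first define the cost of an architecture, then the scores to be computed, and finally relate the two.

### 4.1 Networks and Their Budget

In a *network*, the initial state of a node consists of a unique identifier, flags for $h$ and $t$, and a random string common to all nodes. Each layer has a finite commutative monoid $M$ of messages and three kinds of *senders*:

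- the triplets $(u,\rho,v)\in E$;
- for each $\mu,\nu$, the tuples $(\rho,\sigma,u)$ with $\mathbf A_R^{\mu\nu}[\rho,\sigma,u]\neq0$;
- for each $\mu,\nu$, the pairs $(\rho,\sigma)$ for which such a $u$ exists, which form the relation graph of ULTRA.

A sender gives each of its members a message, computed arbitrarily from its kind (including $\mu,\nu$) and the states of its members. Every node also sends a message to a global readout. Each node appends to its state the sum of its incoming messages and the sum at the readout. At the end, each relation outputs an arbitrary function of its state. The *budget* $B$ is the sum of $\lceil\log_2|M|\rceil$ over the layers.

Thus $p$ passes of depth $L$ and width $d$, with sum or max aggregation in $b$-bit fixed-point arithmetic, have budget $O(pLdb)$. The labels used in a pass may be random and may depend on earlier passes. Reverse relations at most double the budget. TRIX is covered because the sum in (2) equals

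$$\sum_u\mathbf E_\mu[u,\rho]\,\mathbf X^{(i)}(u)\odot\Big(\sum_\sigma\mathbf E_\nu[u,\sigma]\,\mathbf Z^{(i-1)}(\sigma)\Big),\tag{3}$$

which consists of two successive sums over triplets.

Consider KGs with at most $n$ entities, at most $m$ relations and $\alpha(G)\le\alpha$, with identifiers from $[n]$ and $[m]$. Let $B_f(n,m,\alpha)$ be the least budget of a network that, on every such KG and query, outputs $f(h,r,t)$ at all relations $r$ with probability at least $2/3$.

### 4.2 Rules and Their Types

A *rule* $P$ is a finite set of *atoms* $(x,s,y)$, where $x,y$ are entity variables and $s$ is a relation variable. Its variables are those of its atoms and three distinguished variables $\mathsf h,\mathsf r,\mathsf t$. A *match* maps the variables to nodes, not necessarily injectively, so that every atom becomes a triplet. Let $\#P(h,r,t)$ count the matches that send $(\mathsf h,\mathsf r,\mathsf t)$ to $(h,r,t)$.

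A *rule score* is a finite sum $f=\sum_Pc_P\,\#P$ with real $c_P\ne0$ and pairwise non-isomorphic rules, where isomorphisms fix $\mathsf h,\mathsf r,\mathsf t$. This expansion is unique (Appendix A.3).

A relation variable is *pinned* if it shares an atom with $\mathsf h$ or $\mathsf t$, and *free* otherwise. It is *repeated* if it occurs in more than one atom. An *$s$-atom* is an atom whose relation variable is $s$. We associate three graphs with $P$.

- $I(P)$ is the simple bipartite incidence graph between the atoms and the variables other than $\mathsf h,\mathsf t$.
- $T(P)$ is $I(P)$ with the relation variables deleted. Its components are *blocks*. Two $s$-atoms lie in the same *patch* of $s$ if $T(P)$ joins them by a path all of whose variables occur in $s$-atoms.
- $J(P)$ is the bipartite multigraph between blocks and free variables, with one edge $\{C,s\}$ for each patch of $s$ in the block $C$. Two parallel edges count as a cycle.

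A rule has **type I** if $I(P)$ is a forest. Otherwise it has **type II** if both $T(P)$ and $J(P)$ are forests, and **type III** if not. The type of a score is the largest type among its rules.

For example, a word over $\{\mathsf r,*\}$ describes a *chain rule*: a directed path from $\mathsf h$ to $\mathsf t$ in which each $*$ is a new relation variable.

| Rule | Type | Reason |
|---|---|---|
| $*\,\mathsf r\,*$ | I | no variable is repeated |
| $\mathsf r\,\mathsf r$ (transitivity) | II | $\mathsf r$ is repeated but pinned |
| $*\,\mathsf r*\mathsf r\,*$ | II | $\mathsf r$ is repeated and has one patch |
| $*\,\mathsf r**\,\mathsf r\,*$ | III | $\mathsf r$ has two patches in one block |

### 4.3 Properties

All proofs are in the appendices. Constants may depend on $f$. We assume $\alpha_0\le\alpha\le m\le\sqrt n$ for a sufficiently large constant $\alpha_0=\alpha_0(f)$. We begin by placing TRIX in the framework.

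**Lemma 1 (TRIX scores are rule scores).** *If the updates and the decoder are polynomials, the score of the TRIX entity predictor is a rule score. For each of its rules, $I(P)-\mathsf r$ is a forest.*

**Lemma 2 (Upper bounds).** *A deterministic network computes $\#P$ with budget*

1. *$O(\log n)$ if $P$ has type I;*
2. *$O(\alpha^w\log n)$ if $P$ has type II and $w$ repeated variables;*
3. *$O(m\log n)$ if $I(P)-\mathsf r$ is a forest.*

We prove this by dynamic programming, with tables indexed by the relations that an entity touches. For type I, the network is a single double-equivariant pass of constant width and depth. The other types admit no such network, even when several rules are combined with cancelling coefficients.

**Lemma 3 (Lower bounds).** *If a rule score $f$ contains a rule of type II, then $B_f=\Omega(\alpha)$. If it contains a rule of type III, then $B_f=\Omega(m)$. Both bounds persist if the outputs may have a sufficiently small constant additive error.*

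We prove this by encoding a disjointness instance on $k^2$ elements in a KG whose two halves share only $O(k)$ nodes. Together, the three lemmas give our main result.

**Theorem 1 (Trichotomy).** *Let $f$ be a rule score.*

1. *If $f$ has type I, then $B_f=O(\log n)$.*
2. *If $f$ has type II, then $\Omega(\alpha)\le B_f\le O(\alpha^w\log n)$, where $w$ is the largest number of repeated variables in one of its type II rules.*
3. *If $f$ has type III, then $B_f=\Omega(m)$, already for $\alpha=\alpha_0$.*

*If $f$ is the score of a polynomial TRIX entity predictor, then also $B_f=O(m\log n)$.*

In particular, when $\alpha$ is bounded, the budget of a rule score is either $O(\log n)$ or $\Omega(m)$, with nothing in between. For chain rules the three regimes are exactly $1$, $\alpha$ and $m$, up to a factor $\log n$. For TRIX, the last regime is the typical one.

**Corollary 1 (Typical weights need $|R|$ passes).** *Consider a TRIX entity predictor of any width with $L\geq 3$ rounds. Its score satisfies $\Omega(m)\le B_f\le O(m\log n)$ in both of the following cases:*

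1. *its updates and decoder are ReLU networks with positive weights and biases;*
2. *they are polynomials of degree at most $D$, for any fixed $D\ge1$, with coefficients outside a set of measure zero.*

The middle regime is an infinite hierarchy, so the exponent $w$ cannot be lowered in general.

**Proposition 1 (Every power of $\alpha$ occurs).** *For every $w\ge1$, some type II rule with $w$ repeated variables needs budget $\Omega(\alpha^w)$ when $n\ge\alpha^{w+1}$.*

**Time Complexity.** By (3), a TRIX pass takes time $O(|E|+|V|+|R|)$, which removes the term $|V|\alpha^2$ from the bound in [1]. One may still hope to avoid the factor $|R|$ by leaving message passing altogether. The Orthogonal Vectors conjecture, a consequence of the Strong Exponential Time Hypothesis [17], states that for no $\varepsilon>0$ can one decide in time $N^{2-\varepsilon}\mathrm{poly}(D)$ whether two lists of $N$ vectors in $\{0,1\}^D$ contain an orthogonal pair. Adapting the diameter reduction of [18] gives the following.

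**Theorem 2 (No faster algorithm).** *There is a fixed ReLU entity predictor of width 2, realizable in both ULTRA and TRIX, with the following property. Under the Orthogonal Vectors conjecture, for no $\varepsilon>0$ can its scores for a relation query be computed in time $O(|E|\,|R|^{1-\varepsilon})$, even when $\alpha(G)\le2$.*

## 5 Ranking Accuracy

Relation prediction is evaluated by ranks, so a model need not reproduce any score. We now show that ranking can be just as costly. Ties are broken uniformly at random.

**Theorem 3 (Accuracy is linear in the budget).** *Let $P_1$ be the transitivity rule $\mathsf r\,\mathsf r$, and let $P_2$ be the chain rule $*\,\mathsf r**\,\mathsf r\,*$. For every $k\ge2$ there are distributions $\mathcal D_1,\mathcal D_2$ of queries on KGs with $k$ and $k+1$ relations, respectively. Under $\mathcal D_i$ exactly one relation, the answer, has $\#P_i>0$. Under $\mathcal D_2$ we have $\alpha(G)=1$. Moreover:*

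1. *On each distribution, a fixed ULTRA or TRIX entity predictor of width 2, run once per relation, has Hits@1 equal to $1$.*
2. *On each distribution, the best expected Hits@$K$ of a network of budget at most $B$ is*
$$\Theta\Big(\min\Big\{1,\frac{B+K}{k}\Big\}\Big),$$
*and the mean reciprocal rank of every such network is $O((B+\log k)/k)$. The constants are absolute.*
3. *On $\mathcal D_1$, the TRIX relation predictor gives all relations the same score, whatever its weights, depth, width and precision.*

On these tasks, testing candidates one at a time is therefore optimal up to a constant factor. The matrix $\mathbf A_R$ is constant on each distribution, so no preprocessing of it can help. Parts 1 and 3 show that the comparison with ULTRA in [1] does not extend to the relation predictor.

## 6 Conclusion

We identified the rule scores for which relation prediction can avoid one pass per relation. Acyclic rules need one pass, and rules that keep track of a relation only where it is locally available have a cost governed by $\alpha$. All other rules need a budget at least linear in $|R|$. The lower bounds use constructed KGs and do not predict accuracy on benchmarks. The logarithmic gaps, the exact exponent of each type II rule, and a classification of arbitrary non-polynomial scores remain open.

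## A The Trichotomy

### A.1 Scores of TRIX

*Proof of Lemma 1.* Consider rules without $\mathsf t$ that have one marked variable. The marked variable may be $\mathsf h$ or $\mathsf r$, and need not occur in an atom. Such a rule defines a function on nodes: the number of matches sending the marked variable to that node. Call the function *good* if $I(P)-\mathsf r$ is a forest. The constant $1$ and the indicators of $h$ and $r$ are good, using no atoms.

Two operations preserve goodness. In both, we take copies of the given rules that share only $\mathsf h$ and $\mathsf r$, and discard any duplicate atoms that arise.

- *Product.* Identify the two marked variables. This joins two forests at one vertex or, if one marked variable is $\mathsf h$ or $\mathsf r$, deletes the other from its forest.
- *Sum of $g_1(v)g_2(\rho)g_3(u)$ over the triplets $(v,\rho,u)$ with one member fixed.* Add an atom on the three marked variables, and keep the mark of the fixed member. The neighbors of the new atom lie in different trees.

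By (1)–(3) and induction, every coordinate of every embedding is a linear combination of good functions, and so is the decoded score. Evaluate the score at $t$. Terms marked at $\mathsf h$ vanish because $h\ne t$. In the other terms, rename the marked variable $\mathsf t$, which deletes it from the forest. ∎

*Proof of Corollary 1.* In the expansion above, the coefficient of each rule is a polynomial, with nonnegative coefficients, in the coefficients of the updates and decoder. Suppose that the updates and decoder are affine with all coefficients positive. This covers case 1, since all inputs to the ReLUs are then positive. No terms cancel, and the following terms occur:

- $1$ in every $\mathbf X^{(i)}(u)$ with $i\geq1$;
- $c(\rho)=\sum_u\mathbf E_h[u,\rho]\mathbf E_h[u,r]$ in $\mathbf Z^{(1)}(\rho)$;
- $e(u)=\sum_{(v,\rho,u)\in E}c(\rho)$ in $\mathbf X^{(2)}(u)$;
- $g(\sigma)=\sum_{u,\rho}\mathbf E_h[u,\sigma]\mathbf E_h[u,\rho]\,c(\rho)\,e(u)$ in $\mathbf Z^{(2)}(\sigma)$;
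- $\sum_{(v,\sigma,t)\in E}g(\sigma)$ in $\mathbf X^{(3)}(t)$, hence in all later rounds and in the score.

The last term counts the following rule, where each dot is a new variable:
$$(\cdot,s_0,\mathsf t),\quad(x,s_0,\cdot),(x,s_1,\cdot),(\cdot,s_2,x),\quad(x_1,s_1,\cdot),(x_1,\mathsf r,\cdot),\quad(x_2,s_2,\cdot),(x_2,\mathsf r,\cdot).$$
The free variables $\mathsf r,s_1,s_2$ and the blocks of $x_1,x,x_2$ give a cycle in both $I(P)$ and $J(P)$. The rule therefore has type III, which proves case 1. In case 2, its coefficient is a polynomial that is not identically zero, so it vanishes only on a set of measure zero. ∎

### A.2 Upper Bounds

We first describe a counting procedure. Let $F$ be an acyclic subgraph of $I(P)$ containing all its vertices, and let $q\le n^{O(1)}$. A *configuration* assigns a triplet to each atom, and a node of the right sort and a *slot* in $[q]$ to each variable other than $\mathsf h,\mathsf t$. We require that:

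- each triplet has $h$ and $t$ where its atom has $\mathsf h$ and $\mathsf t$, and has equal endpoints if its atom does;
- for each edge $\{c,x\}$ of $F$, the triplet of the atom $c$ has the node of $x$ wherever $c$ has $x$;
- each variable passes a given test of its slot and its node's state;
- each atom passes a given test of the states of its triplet's members and the slots of its neighbors in $F$.

**Claim.** *With budget $O(q\log n)$, each relation $\rho$ can compute the number of configurations that assign $\rho$ to $\mathsf r$.*

*Proof.* Root the tree containing $\mathsf r$ at $\mathsf r$, and each other tree at a variable. For a variable $x$, let $N_x(u,j)$ count the configurations of its subtree that give $x$ the node $u$ and slot $j$. This number is the indicator of the test of $x$, times one factor for each child atom $c$.

The factor is a sum over the admissible triplets for $c$ that have $u$ in the position of $x$. Each triplet contributes the sum, over the slots of the children of $c$ that pass its test, of the product of their $N$-values. These values are stored at members of the triplet. Hence, working from the leaves, one layer per atom suffices. Its messages are vectors of $q$ integers modulo a number $n^{O(1)}$ that exceeds all counts.

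The readout gives the total of each tree not containing $\mathsf r$. For a tree consisting of one atom, the admissible triplets first send $1$ to their relations. Each relation multiplies these totals by $\sum_jN_{\mathsf r}(\rho,j)$. ∎

*Proof of Lemma 2.* For part 1, take $F=I(P)$, $q=1$ and no tests. Configurations are then exactly matches. For part 3, delete the edges at $\mathsf r$ and run the procedure once for each identifier $\rho\in[m]$. The tests require $\mathsf r$ and all $\mathsf r$-atoms to use $\rho$.

For part 2, note that $w\ge1$, since otherwise $I(P)$ would be the forest $T(P)$ with only leaves and isolated vertices added. Each entity first learns the list of its at most $2\alpha$ relations. This takes $O(\alpha\log m)$ bits, using union of sets with one absorbing element for all sets larger than $2\alpha$. The lists of $h$ and $t$ are then broadcast through the readout.

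Suppose that $w_1$ repeated variables are pinned and $w_2$ are free. Every match sends the pinned ones into the lists of $h$ and $t$. We enumerate their at most $(4\alpha)^{w_1}$ assignments and add the results.

For a fixed assignment, let the edges of $F$ be those of $T(P)$, one edge from each free variable to one atom in each of its patches, and the only edge of each pinned variable that is not repeated. The blocks are trees, and contracting them turns $F$ into $J(P)$ with leaves and isolated vertices added. So $F$ is a forest.

The slot of an entity variable $x$ encodes, for each repeated free variable sharing an atom with $x$, a relation from the list of the node of $x$. Thus $q=(2\alpha)^{w_2}$ suffices. Variable tests reject unused slots, and allow relation variables a single slot. The remaining tests require that:

1. a repeated pinned variable and its atoms use the enumerated relation;
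2. the slots of the endpoints of an atom agree on the variables they both encode;
3. an $s$-atom, for $s$ repeated and free, uses the relation that its endpoints' slots give to $s$.

By tests 2 and 3, all atoms in a patch of a free variable $s$ use the same relation. By the edge chosen for that patch, this relation is the node of $s$. Hence every configuration gives a match. Conversely, each match that agrees with the enumerated assignment determines exactly one configuration. The total budget is $O(\alpha^{w_1+w_2}\log n)$. ∎

### A.3 Lower Bounds

**Lemma 4 (Simulation).** *Suppose Alice and Bob know the nodes of a KG, the query, and the positions of the nonzero entries of $\mathbf E_h$ and $\mathbf E_t$. Each triplet is held by one of them. There are $\kappa$ shared nodes, including all relations, and every other entity has an owner who holds all its triplets. Then, using public coins and $O(\kappa B)$ bits, both can compute all outputs of a network of budget $B$.*

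*Proof.* Each player maintains the states of the shared nodes and of the entities that player owns. A triplet is processed by its holder. A sender $(\rho,\sigma,u)$ and the readout message of an entity $u$ are processed by the owner of $u$, if there is one. Alice processes all remaining senders and readout messages. This is possible because the senders other than triplets are determined by the known nonzero positions.

All messages to an owned entity are computed by its owner. For each shared node and for the readout, the players exchange their partial sums. A layer costs $2(\kappa+1)\lceil\log_2|M|\rceil$ bits. ∎

*Proof of Lemma 3.* Fix a rule $P$ of $f$ of type II or III.

**Step 1: isolating $P$.** The counts of non-isomorphic rules are linearly independent, as functions of a KG with marked nodes $h,r,t$. We recall the argument of [15]. Let $\mathrm{inj}_Q$ count injective matches. Then $\#Q$ is the sum of $\mathrm{inj}_{Q/\pi}$ over the partitions $\pi$ of the variables that respect sorts and keep $\mathsf h,\mathsf t$ apart. A nontrivial combination of counts thus becomes a nontrivial combination of injective counts, since a rule with the most variables keeps its coefficient. In the new combination, choose $Q$ with nonzero coefficient and the fewest variables plus atoms. On $Q$ itself, viewed as a KG, only $\mathrm{inj}_Q$ contributes, and it is positive.

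By independence, there are fixed marked KGs $H_j$ and finitely many reals $\lambda_j$ such that $\sum_j\lambda_j\#Q(H_j)$ is $1/c_P$ for $Q=P$ and $0$ for the other rules of $f$. In the product $G\times H$, entities and relations are pairs, and a triplet is present when both its projections are. Counts multiply over products, so
$$\#P(G;h,\rho,t)=\sum_j\lambda_j\,f\big(G\times H_j;(h,h_j),(\rho,r_j),(t,t_j)\big).\tag{4}$$
If $f$ has additive error less than $1/(2\sum_j|\lambda_j|)$, rounding still recovers the left side.

**Step 2: encoding two sets.** Let Alice and Bob hold $\mathcal A,\mathcal B\subseteq[k]^2$. In Step 4 we choose a cycle of $I(P)$, consisting of a variable $z$, its two neighboring atoms $a,b$, and a path from $a$ to $b$ with variables $x_1,\dots,x_\ell$. We also choose a set $\iota(x)\subseteq\{1,2\}$ for each variable, with
$$2\in\iota(z),\qquad1\in\iota(x_i)\ \text{ for all }i,\qquad\iota(\mathsf h)=\iota(\mathsf t)=\emptyset.$$

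For $p\in[k]^2$, let $\varphi_p(x)=(x,p|_{\iota(x)})$. These *copies* of the variables are nodes, and $h,t$ are the unique copies of $\mathsf h,\mathsf t$. The *class* of an atom $c$ consists of the triplets $\varphi_p(c)$, where $p$ ranges over $\mathcal A$ if $c=a$, over $\mathcal B$ if $c=b$, and over $[k]^2$ otherwise. Different classes are disjoint.

Add an entity $o_\rho$ for each relation $\rho$. For every atom $c$ and every $p\in[k]^2$, write $\varphi_p(c)=(u,\rho,v)$ and add the *padding* triplets $(u,\rho,o_\rho)$ and $(o_\rho,\rho,v)$. For $S\subseteq P$, let $G_S$ consist of all the nodes, the padding, and the classes of the atoms in $S$. Because of the padding, the nonzero positions of $\mathbf E_h,\mathbf E_t$ do not depend on $S,\mathcal A,\mathcal B$.

**Step 3: reading off the intersection.** Let
$$\Delta=\sum_{S\subseteq P}(-1)^{|P\setminus S|}\sum_{\rho\text{ a copy of }\mathsf r}\#P(G_S;h,\rho,t).$$
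By inclusion–exclusion, $\Delta$ counts the matches in $G_P$ that use every class and send $\mathsf r$ to a copy of $\mathsf r$. We claim that $\Delta>0$ exactly when $\mathcal A\cap\mathcal B\neq\emptyset$. If $p\in\mathcal A\cap\mathcal B$, then $\varphi_p$ is such a match.

Conversely, let $\psi$ be such a match. It sends $|P|$ atoms onto $|P|$ classes, so it uses no padding. Following $\psi$ by the projection from copies to variables gives a map $\theta$ that fixes $\mathsf h,\mathsf r,\mathsf t$ and permutes the atoms. This map is onto the variables and hence is an automorphism of $P$.

The match $\psi\circ\theta^{-1}$ sends every variable to a copy of itself. It therefore sends each atom $c$ to some $\varphi_{p^c}(c)$, with $p^a\in\mathcal A$ and $p^b\in\mathcal B$. If two atoms share a variable $x$, their indices agree on $\iota(x)$. The variable $z$ gives $p^a_2=p^b_2$, and the path gives $p^a_1=p^b_1$. Thus $p^a=p^b$, proving the claim.

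**Step 4: choosing the cycle.** Below, $\iota$ is empty unless specified.

*Case 1: $P$ has type II, or $T(P)$ has a cycle.* Take a cycle of $I(P)$, inside $T(P)$ if possible. Put $\iota(z)=\{2\}$ and $\iota(x_i)=\{1\}$. Alice holds the class of $a$, and Bob holds the others. There are $O(k)$ nodes, all declared shared. If the cycle lies in $T(P)$, there are only $O(1)$ relations.

*Case 2: $T(P)$ is a forest and $J(P)$ has parallel edges.* A free variable $z$ then has atoms $a,b$ in different patches of one block. Use the path between them in $T(P)$. Since the patches differ, some variable $y$ on this path occurs in no $z$-atom. Put $\iota(z)=\{2\}$ and $\iota(y)=\{1\}$, and give the set $\{1,2\}$ to all entity variables other than $y,\mathsf h,\mathsf t$. Alice holds the classes of the atoms in the component of $a$ in $T(P)-y$. Bob holds the others, including that of $b$.

*Case 3: $T(P)$ is a forest and $J(P)$ has a longer cycle.* Write the cycle as $z,C_1,s_1,\dots,s_{g-1},C_g$, with $g\ge2$ distinct blocks. Choose $z$-atoms $a\in C_1$ and $b\in C_g$, and join them through these blocks and the variables $s_i$. Put $\iota(z)=\{2\}$ and $\iota(s_i)=\{1\}$, and give the set $\{1,2\}$ to all entity variables other than $\mathsf h,\mathsf t$. Alice holds the classes of the atoms in $C_1$, and Bob holds the others.

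In Cases 2 and 3, each variable with $\iota=\{1,2\}$ has all its atoms on one side, and that player owns its copies. The remaining $O(k)$ nodes are shared, and there are $O(k^2)$ entities in total. Moreover, $\alpha(G_S)\le|P|$. Indeed, an owned entity $(x,p)$ meets only relations of the form $\varphi_p(s)$. The entities $h,t$ and the copies of $y$ meet only copies of relation variables with empty $\iota$. Finally, $o_\rho$ meets only $\rho$.

In all cases, a padding triplet is held by the owner of its other endpoint, or by Alice if that endpoint is shared.

**Step 5: the protocol.** Each product $G_S\times H_j$ inherits holders, owners and shared nodes from its first factor, and its nonzero positions are known to both players. All size parameters grow by at most a constant factor.

For a small constant $\gamma>0$, take $k=\lfloor\gamma\alpha\rfloor$ if $P$ has type II, and $k=\lfloor\gamma m\rfloor$ if it has type III. Since $\alpha_0\le\alpha\le m\le\sqrt n$, all the products respect the bounds $n,m,\alpha$.

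The players simulate the network on these constantly many KGs by Lemma 4. Taking coordinatewise medians of constantly many runs makes all results accurate with probability at least $2/3$. They then obtain $\Delta$ from (4). This decides disjointness on $k^2$ elements with $O(kB)$ bits, so $B=\Omega(k)$. ∎

*Proof of Theorem 1.* Compute the finitely many counts of $f$ by Lemma 2 and combine them at each relation. Lemma 3 gives the lower bounds. Lemma 1 and part 3 of Lemma 2 give the last statement. ∎

## B Explicit Tasks

A *switch* on $(u,v,u',v')$ with relation $\rho$ consists of the triplets $(u,\rho,v),(u',\rho,v')$ when it is on, and of $(u,\rho,v'),(u',\rho,v)$ when it is off. Its setting does not affect $\mathbf E_h$ or $\mathbf E_t$. A *switch from $u$ to $v$* uses two new entities as $u',v'$, so a directed walk can cross it from $u$ to $v$ only when it is on.

*Proof of Theorem 3.* Let $\mathcal A,\mathcal B\subseteq[k]^2$, and take relations $\rho_1,\dots,\rho_k$. For each $p=(i,j)$, Alice and Bob each hold one switch with relation $\rho_j$. Alice's is on when $p\in\mathcal A$, and Bob's when $p\in\mathcal B$.

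- The first KG has entities $h,h',t,t'$ and $y_i,y_i',y_i''$ for $i\in[k]$, all shared. Alice's switch is placed on $(h,y_i,h',y_i')$, and Bob's on $(y_i,t,y_i'',t')$.
- The second KG has an extra relation $\sigma$ and shared entities $h,t,y_1,\dots,y_k$. Alice holds $(h,\sigma,u_p)$, a switch from $u_p$ to $v_p$, and $(v_p,\sigma,y_i)$. Bob holds $(y_i,\sigma,\bar u_p)$, a switch from $\bar u_p$ to $\bar v_p$, and $(\bar v_p,\sigma,t)$. Each entity is the head of at most one relation and the tail of at most one, so $\alpha(G)=1$.

In both KGs, the corresponding rule has $|\{i:(i,j)\in\mathcal A\cap\mathcal B\}|$ matches at $\rho_j$. In the second it has none at $\sigma$. Let $N=\lfloor k^2/3\rfloor$. The distributions draw $(\mathcal A,\mathcal B)$ uniformly among the pairs of $N$-element sets with exactly one common element.

**Part 1.** The relation updates can ignore their messages and set $\mathbf Z(\rho)=(1,[\rho=r])$. TRIX does this in one preliminary round that leaves $\mathbf X$ unchanged. If $\mathbf X(v)=(x(v),x(v))$, then the sum in (1) holds the total of $x$ over all incoming triplets in its first coordinate, and over incoming triplets of relation $r$ in its second. Copy the first total into both coordinates for a letter $*$, and the second for a letter $\mathsf r$. Starting from the indicator of $h$, this computes the count of any chain rule at $t$.

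**Part 2.** Suppose a network has expected Hits@$K$ equal to $\eta>0$. Take a disjointness instance on $N$ elements. The players pad their sets to size $N$ from two separate pools of $N$ further elements, and apply a public random permutation of $[k]^2$. If the original sets intersect, the result has exactly the distribution above.

The players compute the ranking with $O(kB)$ bits by Lemma 4, breaking ties with public coins. For each $\rho_j$ among the top $K$, they exchange the $j$-th columns of their sets and look for a common element, using $O(kK)$ bits. They find one with probability $\eta$ if it exists, and never otherwise. Repeating $\lceil2/\eta\rceil$ times solves disjointness. Hence $k(B+K)/\eta=\Omega(k^2)$, that is, $\eta=O((B+K)/k)$. The bound on the mean reciprocal rank follows from
$$\mathbb E\Big[\frac1{\mathrm{rank}}\Big]\le\frac1{k+1}+\sum_{K=1}^{k}\frac{\Pr[\mathrm{rank}\le K]}{K(K+1)}.$$

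Conversely, Boolean propagation along the chain tests one candidate and broadcasts the result with a constant budget $b_0$. Test $\tau=\min\{k,\lfloor B/b_0\rfloor\}$ of the relations $\rho_j$. Rank a successful one first and the untested ones next. The answer is uniform among the $\rho_j$, so Hits@$K$ equals $\min\{1,(\tau+K)/k\}$.

**Part 3.** In the first KG, all columns of $\mathbf E_h$ are equal, and so are all columns of $\mathbf E_t$. Update (2) depends on $\rho$ only through these columns and its previous embedding. All relations start with equal embeddings, so by induction they keep equal embeddings. ∎

*Proof of Proposition 1.* Take the path rule with word $*\,s_1\cdots s_w**\,s_1\cdots s_w\,*$, where $s_1=\mathsf r$, and add atoms $(\mathsf h,s_i,x_i)$ with new variables $x_i$. Here $I(P)$ has a cycle, $T(P)$ is a forest, and all $w$ repeated variables are pinned. So the rule has type II.

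Modify the second KG above by using indices $p=(i,j_1,\dots,j_w)\in[k]^{w+1}$. Replace each switch by $w$ switches in series, with relations $\rho_{j_1},\dots,\rho_{j_w}$, that are on exactly when $p$ is in the player's set. Add the triplets $(h,\rho_j,o)$ for all $j$ and one new shared entity $o$.

The rule has a match exactly when the sets intersect. There are $O(k)$ shared nodes, $O(k^{w+1})$ entities and $k+1$ relations, so we may take $k=\Theta(\alpha)$. Lemma 4 gives $kB=\Omega(k^{w+1})$. ∎

*Proof of Theorem 2.* Given vectors $a_1,\dots,a_N$ and $b_1,\dots,b_N$, create an entity for each vector, an entity $c_\ell$ for each coordinate, and entities $h,t$. Use relations $\sigma,\rho_1,\dots,\rho_N$ and the triplets
$$(h,\sigma,a_j),\quad(a_j,\rho_j,a_j),\quad(a_j,\sigma,c_\ell)\text{ if }a_j[\ell]=1,\quad(c_\ell,\sigma,b_i)\text{ if }b_i[\ell]=1,\quad(b_i,\sigma,t).$$
Then $\alpha(G)\le2$, $|R|=N+1$ and $|E|=O(ND)$.

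Apply the layers for the word $*\,\mathsf r\,*$ from part 1 of the proof of Theorem 3. For $r=\rho_j$, they leave the value $a_j[\ell]$ at $c_\ell$. A fourth layer takes the sum $x$ over all incoming triplets and outputs $\mathrm{ReLU}(1-x)$. At $b_i$, this is the indicator of $\langle a_j,b_i\rangle=0$. A fifth layer sums these indicators at $t$.

The score of $\rho_j$ is therefore the number of vectors $b_i$ orthogonal to $a_j$. Computing all scores in time $O(|E|\,|R|^{1-\varepsilon})$ would solve Orthogonal Vectors in time $O(N^{2-\varepsilon}D+ND)$. ∎
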